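# APPROACHABLE SETS FOR AN ARBITRARY INFORMATION MATRIX

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Blackwell [3] determined the convex sets toward which a fully informed player can steer the average of a sequence of vector payoffs. Katz [6] asked how the approachable sets depend on the player's information, which he described by a stochastic matrix, and treated three special kinds of matrices. In this paper the matrix is arbitrary.

Let $G=\|g(i,j)\|$ be an $r\times s$ matrix, $r\ge2$, of points of Euclidean $N$-space, scaled so that $|g(i,j)|\le1$, and let $C_G$ be their convex hull. Let $\mathscr I=\|e_k(i,j)\|$ be an $rs\times t$ stochastic matrix. Write $P$ and $Q$ for the sets of distributions on the rows and columns of $G$. At stage $n$ player I draws a row $i_n$ from $p_n\in P$, and player II draws a column $j_n$ from $h_n\in Q$. The payoff is $Y_n=g(i_n,j_n)$. A referee draws a signal $a_n$ from $e(i_n,j_n)$ and announces it to I. As in [6], a strategy $f$ of I gives $p_n$ as a function of $a_1,\dots,a_{n-1}$ alone, and a strategy $h=(h_n)$ of II is a sequence fixed in advance.

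For a nonempty closed $S\subseteq C_G$ let $\delta_n$ be the distance from $\bar Y_n=n^{-1}\sum_1^nY_m$ to $S$. The set $S$ is *approachable* if some $f$ gives $\delta_n\to0$ almost surely against every $h$. It is *uniformly approachable in mean* if for each $\varepsilon>0$ some $f$ and $n_0$ give $E\delta_n\le\varepsilon$ for all $h$ and all $n\ge n_0$. The first notion is that of [6], the second that of [12]. Either may be checked against fixed sequences of columns. It then holds against any random sequence drawn independently of the lotteries of I and the referee.

Later work has supposed that I remembers the rows he has played, and has allowed II to react to the play. In that setting Perchet [11] characterized the convex approachable sets. Perchet and Quincampoix [12] characterized the closed ones by a condition in a space of measures, extending the theorem of Spinat [13] for complete information. Convergence rates were obtained in [10], and Kwon and Perchet [8] found the optimal rate $n^{-1/3}$ for polyhedral targets.

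These results do not answer the question of [6], where I knows his own rows only so far as the signals reveal them. Certain columns may then allow II to dictate the signals, to compute every $p_n$, and so to imitate the signals of a different strategy. It turns out that Perchet's condition is no longer sufficient, even against an opponent who observes nothing.

The necessary definitions are given in §2, and a strategy for I is constructed in §3. Section 4 contains the main result, a necessary and sufficient condition for a closed convex set to be approachable, valid for every $\mathscr I$. It adds to Perchet's condition a second one, quadratic in the mixed action of I, and it yields the rate $(\log n/n)^{1/3}$. The same section finds all matrices for which the criterion of [6, Theorem 4], proved there for rank $\mathscr I=rs$, is correct. Section 5 characterizes, for every $\mathscr I$, the closed sets which are uniformly approachable in mean. For the matrices called regular below, which include all those treated in [6], it also characterizes the closed approachable sets. Almost sure approachability of nonconvex sets for irregular matrices is left open.

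Several devices are borrowed. Guides and stable families come from differential games [7]; their connection with approachability is studied in [1]. Responding to the saddle point of a scalar game is the method of [2]. Random experiments and linear majorants are used in [4] and [9], and weights bounded from below in [5]. The last step of §3 adapts the standard proof that a random function extracts randomness [14].

**2. Signals that player II can dictate.** Rows and columns are identified with vertices of $P$ and $Q$, and $g$ and $e$ are extended bilinearly. Distances in $P$ and $Q$ are $\ell^1$ distances. For a compact convex set $K$ put $K[u]=\max_{x\in K}(u,x)$. The letters $\mu,\nu$ denote probability measures on $P$, with means $\bar\mu,\bar\nu$. A point $p$ also stands for the unit mass at $p$.

Write $q'\sim q$ if $e(i,q')=e(i,q)$ for every row $i$, and put
$$R(p,q)=\{g(p,q'):q'\in Q,\ q'\sim q\}.$$
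Perchet's condition for a convex $S$ is that to each $q$ there correspond a $p$ with $R(p,q)\subseteq S$.

A column $j$ *dictates* the signal $k$ if $e_k(i,j)=1$ for all $i$. Let $D_k$ be the set of columns dictating $k$, let $A=\{k:D_k\ne\emptyset\}$, and let $D=\bigcup D_k$. A column $j$ is *imitable* if $e(i,j)$ is carried by $A$ for all $i$. Let $M\supseteq D$ be the set of imitable columns, and $Q_M$ the set of $q$ carried by $M$. If $D$ is empty, so is $M$.

For $k\in A$ let $R_k(p)$ be the convex hull of the points $g(p,j)$, $j\in D_k$. For $q\in Q_M$ define the compact convex set $R^*(\mu,q)\subseteq C_G$ by
$$R^*(\mu,q)[u]=\int\sum_{k\in A}e_k(p,q)\,R_k(p)[u]\,d\mu(p).$$
It consists of the mean payoffs that II can bring about by dictating the signals which $q$ would have produced, when the mixed actions of I have distribution $\mu$. For $q\notin Q_M$ let $R^*(\mu,q)$ be empty. Let $W(\mu,q)$ be the convex hull of $R(\bar\mu,q)\cup R^*(\mu,q)$.

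Call $\mathscr I$ *regular* if $e(i,j)$ is independent of $i$ for every $j\in M$. This is so if the signal reveals the row, if rank $\mathscr I=rs$, or if the law of the signal depends on the choice of only one player. For regular $\mathscr I$,
$$W(p,q)=R(p,q).\tag{1}$$
Indeed, a point of $R^*(p,q)$ has the form $g(p,q')$ with $q'=\sum_ke_k(p,q)q^k$ and $q^k$ carried by $D_k$, and regularity gives $q'\sim q$.

Let $p^0$ be the uniform distribution on the rows, and let $p^i$ be the midpoint of $p^0$ and row $i$. To a real array $c=(c(i,k))$ associate the linear function
$$c(q)=r^{-1}\sum_{i,k}c(i,k)e_k(p^i,q).$$

LEMMA 1. *There is a constant $B$, depending only on $\mathscr I$, such that for all $p,q$ and unit vectors $u$,*
$$R(p,q)[u]=\min\{c(q):\ |c(i,k)|\le B\text{ for all }i,k,\ \ c(j)\ge(u,g(p,j))\text{ for all }j\}.$$

*Proof.* The vectors $(c(j))_{j\le s}$ form a subspace $\mathscr V$ containing the constants. Since the $p^i$ are a basis, $q'\sim q$ if and only if $q'-q\perp\mathscr V$. By linear programming duality, $R(p,q)[u]$ is the minimum of $(v,q)$ over those $v\in\mathscr V$ with $v_j\ge(u,g(p,j))$ for all $j$. This polyhedron contains no line, so the minimum is attained at a vertex. Each vertex solves one of finitely many nonsingular systems, with right side bounded by 1. The vertices are therefore uniformly bounded, and so are suitable arrays representing them. ∎

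In particular $R(p,q)$ is continuous in the Hausdorff metric. So is $R^*(\mu,q)$ for $q\in Q_M$, with the weak topology on measures.

LEMMA 2. *Let $U$ be a finite set of unit vectors and let $\alpha,\beta$ be nonnegative functions on $U$.*

(a) *If $D\ne\emptyset$, there are $q^\circ\in Q_M$, a finitely supported $\nu$, and arrays $c_u$ bounded by $B$ with $c_u(j)\ge(u,g(\bar\nu,j))$ for all $j$, such that for all $j\in M$ and all $\mu$,*
$$\sum_u\big\{\alpha(u)c_u(j)+\beta(u)R^*(\nu,j)[u]\big\}\le\sum_u\big\{\alpha(u)R(\bar\mu,q^\circ)[u]+\beta(u)R^*(\mu,q^\circ)[u]\big\}.$$

(b) *For any $D$, the same holds with the terms in $\beta$ omitted, for some $q^\circ\in Q$ and all columns $j$.*

(c) *If $D\neq\emptyset$, there are $q^\circ\in Q_M$ and $p\in P$ such that for all $k\in A$ and all $\mu$,*
$$\sum_u\beta(u)R_k(p)[u]\le\sum_u\beta(u)R^*(\mu,q^\circ)[u].$$

*Proof.* In (a) the admissible pairs $(\nu,(c_u))$ form a compact convex set. The left side, with $q\in Q_M$ in place of $j$, is continuous and affine in the pair and in $q$. Take a saddle point, with second component $q^\circ$. Its value is at most the left side evaluated at $q^\circ$, at $\nu=\mu$, and at the minimizing arrays of Lemma 1. This is the right side. Only finitely many integrals of $\nu$ occur, so by Carathéodory's theorem $\nu$ may be taken finitely supported. Part (b) is proved in the same way with $Q$ in place of $Q_M$.

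For $q$ carried by $D$, the function $\sum_u\beta(u)R^*(p,q)[u]$ is convex in $p$ and linear in $q$, since $e(p,q)$ does not depend on $p$. Take a saddle point $(p,q^\circ)$. The left side of (c) is at most $\sum_u\beta(u)R^*(p',q^\circ)[u]$ for every $p'$. Integrate with respect to $\mu$. ∎

**3. Following a guide.** A *guide* is a rule assigning a measure $\mu_n$ to each finite sequence $q_1,\dots,q_n$ in $Q$. The next theorem shows that I can keep his payoff close to that of any guide, with at most one change from $R^*$ to $R$. Sums of sets are Minkowski sums. The letter $C$ denotes constants depending only on $\mathscr I$ and $N$, and $\gamma$ is assumed smaller than a constant of the same kind.

THEOREM 1. *Given a guide and a small $\gamma>0$, there are a strategy $f$ and functions $q_n=q_n(a_1,\dots,a_{n-1})\in Q$ with the following property. To each sequence of columns corresponds $\theta\in\{1,2,\dots,\infty\}$ such that $q_m\in Q_M$ for $m<\theta$, and for every $n$,*
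$$\Pr\Big\{d\Big(\sum_1^nY_m,\sum_1^nZ_m\Big)>C\gamma n'\Big\}\le\gamma^{12},\qquad n'=n+\gamma^{-3}\log(1/\gamma).$$
*Here $Z_m=R^*(\mu_m,q_m)$ for $m<\theta$, and $Z_m=R(\bar\mu_m,q_m)$ for $m\ge\theta$. If $D$ is empty, $\theta=1$.*

*Proof.* Player I is first allowed to hold lotteries and remember their results. This privilege is removed in the last step.

*The procedure.* Let $U$ be a $\gamma$-net of the unit sphere with $|U|\le(3/\gamma)^N$. Let $b$ be the least positive entry of $\mathscr I$ divided by $r$, and put
$$\eta=b\gamma^2/9,\qquad \ell=\lceil17\log(1/\gamma)/(b\gamma)\rceil.$$
Player I keeps a distribution $\psi$ on $U$, initially uniform, and weights $w(u)$, initially $1/(2|U|)$. Put $\rho=1-\sum_uw(u)$. There are three kinds of stages.

* A stage is *free* if $D$ is empty or at least $\ell$ earlier signals lie outside $A$. He applies Lemma 2(b) with $\alpha=\psi$.
* A stage is *joint* if it is not free and $\rho\ge\gamma$. He applies Lemma 2(a) with $\alpha=\rho\psi$ and $\beta=w$.
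* A stage is *cautious* if it is not free and $\rho<\gamma$. He applies Lemma 2(c) with $\beta=w$.

In each case he sets $q_m=q^\circ$ and obtains $\mu_m$ from the guide. Put $z(u)=R(\bar\mu_m,q_m)[u]$ and, unless the stage is free, $z^*(u)=R^*(\mu_m,q_m)[u]$.

At a free or joint stage he *experiments* with probability $\gamma$: he draws $i$ uniformly and uses $p_m=p^i$. Otherwise he draws $p$ from $\nu$ and uses $p_m=(1-\gamma)p+\gamma p^0$. At a cautious stage he uses the last formula with the $p$ of Lemma 2(c). All components of $p_m$ are at least $\gamma/r$. Hence
$$\max_ke_k(p_m,j)\le1-b\gamma\quad(j\notin D),\qquad\sum_{k\notin A}e_k(p_m,j)\ge b\gamma\quad(j\notin M).\tag{2}$$

At a free or joint stage put
$$\hat x(u)=\gamma^{-1}c_u(i,a_m)\,1\{\text{experiment}\}-z(u),\qquad x(u)=c_u(j_m)-z(u).$$
At a cautious stage put $\hat x(u)=x(u)=2$. Let
$$\bar x=\sum_u\psi(u)x(u),\qquad y(u)=\hat x(u)-\sum_{u'}\psi(u')\hat x(u').$$
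The distribution for the next stage is
$$\psi'(u)=(1-\eta\gamma)\psi(u)(1+\eta y(u))+\eta\gamma/|U|.$$
Since $\eta|y(u)|\le1/2$, this is a distribution, bounded below by $\eta\gamma/|U|$. At a free stage $w$ is unchanged. At other stages
$$w'(u)=\begin{cases}w(u)(1+\eta v(u)-8\eta\gamma)&\text{if }a_m\in A,\\ w(u)(1-\gamma)&\text{if }a_m\notin A,\end{cases}$$
where $v(u)=R_{a_m}(p_m)[u]-z^*(u)$, so that $|v(u)|\le2$.

*A single stage.* Fix the sequence of columns. In this step $E$ denotes expectation given the earlier lotteries and signals. We have $E\hat x(u)=x(u)$ and $Ey(u)^2\le C/\gamma$. At free and joint stages $Ep_m$ is within $4\gamma$ of $\bar\nu$. Thus at every stage
$$E(u,g(p_m,j_m))-z(u)\le x(u)+4\gamma.\tag{3}$$
The inequality $(1+a)^{-1}\le1-a+2a^2$, valid for $a\ge-1/2$, gives
$$E[\psi(u)/\psi'(u)]\le\exp\{\eta(\bar x-x(u)+C\gamma)\}.\tag{4}$$
Let $\chi=1$ if the stage is joint and $j_m\notin M$, and $\chi=0$ otherwise. We show that $\rho\ge\gamma/2$ along every sequence of signals, and that
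$$E[\rho/\rho']\le\exp\{\eta(-\bar x+2\gamma+(B+5)\chi)\}.\tag{5}$$

At a free stage $\rho'=\rho$, and $\bar x\le0$ by Lemma 2(b).

At a cautious stage with $a_m\in A$, Lemma 2(c) gives $\sum_u w(u)v(u)\le2\gamma(1-\rho)$. Hence $\rho'-\rho\ge6\eta\gamma(1-\rho)\ge3\eta\rho$. If $a_m\notin A$, then $\rho'-\rho=\gamma(1-\rho)\ge3\eta\rho$. So $\rho$ increases, and $\rho/\rho'\le e^{-2\eta}=e^{-\eta\bar x}$.

At a joint stage $\rho'\ge\rho-2\eta\ge\gamma/2$, which completes the proof of the lower bound. Suppose first that $j_m\in M$, so that $a_m\in A$. The function $p\mapsto R^*(p,j_m)[u]$ is bounded by 1 and has Lipschitz constant at most 2. Therefore
$$Ev(u)\le R^*(\nu,j_m)[u]-z^*(u)+6\gamma.$$
By Lemma 2(a), the increment $\Delta=\rho'-\rho$ satisfies $E\Delta\ge\eta\rho\bar x+2\eta\gamma(1-\rho)$. Also $|\Delta|\le3\eta$. Since $\rho\ge\gamma$ and $\eta\le\gamma^2/9$,
$$E[\rho/\rho']\le1-\eta\bar x-\frac{2\eta\gamma(1-\rho)}{\rho}+\frac{18\eta^2}{\rho^2}\le1-\eta\bar x+2\eta\gamma.$$

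Suppose finally that the stage is joint and $j_m\notin M$. A signal in $A$ gives $\rho/\rho'\le1+4\eta/\rho$. A signal outside $A$ gives $\rho/\rho'\le1-\gamma(1-\rho)/(2\rho)$. By (2),
$$E[\rho/\rho']\le1+\frac{4\eta}{\rho}-\frac{b\gamma^2(1-\rho)}{2\rho}\le1+4\eta.$$
As $|\bar x|\le B+1$, (5) follows in this case too.

*The stages before $\theta$.* Let $\theta-1$ be the stage at which a column outside $D$ is used for the $\ell$th time, with $\theta=\infty$ if there is no such stage. When $D$ is empty this gives $\theta=\ell+1$. In that case we take $Z_m=R(\bar\mu_m,q_m)$ for all $m$, as the theorem requires, and keep $\theta=\ell+1$ as a symbol in the proof. Put
$$X_m(u)=(u,g(p_m,j_m))-Z_m[u].$$
We claim that, whatever the results of the lotteries,
$$\sum_{m\le n,\ m<\theta}X_m(u)\le C\gamma n'.\tag{6}$$
If $D$ is empty, the sum is at most $2\ell$. Otherwise no stage before $\theta$ is free, because a signal outside $A$ requires a column outside $D$. In particular $q_m\in Q_M$ for $m<\theta$. Since $\rho>0$, we always have $w(u)\le1$. Take logarithms in the product defining $w(u)$, and use $\log(1+a)\ge a-a^2$ for $a\ge-1/2$. This gives
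$$\sum_{m\le n,\ m<\theta,\ a_m\in A}v_m(u)\le\frac{\log(2|U|)+2\ell\gamma}{\eta}+(8\gamma+9\eta)n\le C\gamma n'.$$
When $j_m\in D$ we have $a_m\in A$ and $X_m(u)\le v_m(u)$. There are at most $\ell$ other stages before $\theta$, so (6) follows.

*The stages from $\theta$ on.* Fix arbitrary results of the lotteries and arbitrary signals before $\theta$. In this step sums run over $\theta\le m\le n$. Let $O_n\le\ell$ be the number of joint stages in this range whose signal lies outside $A$. By (5), (4) and (2), the following are supermartingales in $n$:
$$\rho_{n+1}^{-1}\exp\Big\{\eta\sum(\bar x_m-2\gamma-(B+5)\chi_m)\Big\},$$
$$\psi_{n+1}(u)^{-1}\exp\Big\{\eta\sum(x_m(u)-\bar x_m-C\gamma)\Big\},\qquad2^{-O_n}\exp\Big\{\tfrac12b\gamma\sum\chi_m\Big\}.$$
Their initial values, and $|U|$, are at most $\gamma^{-C}$. Fix $n\ge\theta$ and put $\tau=30\gamma^3n'\ge30\log(1/\gamma)$. By Markov's inequality, outside an event of probability $e^{-\tau}/2$ all these supermartingales are at most $e^{C\tau}$ at time $n$.

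Now $\rho,\psi(u)\le1$, and both $\ell/\gamma$ and $\tau/\eta$ are at most $C\gamma n'$. So the third supermartingale bounds $\sum\chi_m$ by $C\gamma n'$. The first then bounds $\sum\bar x_m$, and the second bounds $\sum x_m(u)$, by quantities of the same form. By (3) and the Azuma–Hoeffding inequality,
$$\sum_{\theta\le m\le n}X_m(u)\le C\gamma n'\quad\text{for all }u\in U,\tag{7}$$
except with conditional probability at most $e^{-\tau}$. Fix the constant in (7) from now on.

*Removal of the lotteries.* Attach to each finite word $\sigma$ of signals an independent uniform variable $\omega(\sigma)\in[0,1]$. Let the lottery of stage $m$ be decided by $\omega(a_1,\dots,a_{m-1})$. For each fixed $\omega$ the procedure becomes a strategy $f^\omega$ depending on the signals alone, and $q_m$ becomes a function of the earlier signals. Inequality (6) still holds.

Fix $n$ and $j_1,\dots,j_n$ with $\theta\le n$. For a word $\sigma$ of length $\theta-1$, let $\pi(\sigma)$ be its probability under $f^\omega$. Let $F(\sigma)$ be the probability that (7) fails when play under $f^\omega$ is continued from $\sigma$. By (2),
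$$\pi(\sigma)\le(1-b\gamma)^\ell\le\gamma^{17}.$$
Condition on the values of $\omega$ at words of length less than $\theta-1$. This fixes every $\pi(\sigma)$, and the state of the procedure after every $\sigma$. The variables $F(\sigma)$ are then independent, since $F(\sigma)$ involves $\omega$ only at words beginning with $\sigma$. Each has mean at most $e^{-\tau}$: no word is consulted twice in a play, so averaging over $\omega$ restores the independent lotteries.

For $0\le a\le1$ we have $e^{\tau a/2}\le1+ae^{\tau/2}$. Hence
$$E_\omega\exp\Big\{\tfrac12\tau\gamma^{-17}\sum_\sigma\pi(\sigma)F(\sigma)\Big\}\le\exp\{\gamma^{-17}e^{-\tau/2}\}.$$
Since $e^{-\tau/2}\le\gamma^{15}\le\tau\gamma^{13}/4$, it follows that
$$\Pr\nolimits_\omega\Big\{\sum_\sigma\pi(\sigma)F(\sigma)>\gamma^{13}\Big\}\le e^{-\tau/(4\gamma^4)}\le e^{-7n/\gamma}.$$
For small $\gamma$ we have $\sum_ns^ne^{-7n/\gamma}<1$. So there is one $\omega$ such that, for every $n$ and every sequence of columns, (7) fails under $f=f^\omega$ with probability at most $\gamma^{13}$.

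The vectors $Y_m-g(p_m,j_m)$ are bounded martingale differences. Except with probability $\gamma^{13}$, their sum up to $n$ has inner product at most $C\gamma n'$ with every $u\in U$. Together with (6) and (7) this gives
$$\Big(u,\sum_1^nY_m\Big)-\sum_1^nZ_m[u]\le C\gamma n'\qquad(u\in U)$$
with probability at least $1-2\gamma^{13}\ge1-\gamma^{12}$. Passing from $U$ to all unit vectors adds at most $2\gamma n$. Since $\sum Z_m$ is convex, the theorem follows. ∎

COROLLARY. *For every guide there are a strategy $f$ and functions $q_n$ of the earlier signals such that, for all $h$ and $n\ge2$,*
$$\Pr\Big\{d\Big(\bar Y_n,\frac1n\sum_1^nW(\mu_m,q_m)\Big)>C\Big(\frac{\log n}n\Big)^{1/3}\Big\}\le Cn^{-2}.$$

*Proof.* For $H=1,2,4,\dots$ apply Theorem 1 afresh to the stages $H,\dots,2H-1$, with $\gamma=(\log H/H)^{1/3}$. The guide used is the continuation of the given one after $q_1,\dots,q_{H-1}$. For the finitely many small $H$, choose the actions and the $q_m$ arbitrarily.

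Each $Z_m$ lies in $W(\mu_m,q_m)$. Thus the block beginning at $H$, whether complete or cut off at $n$, contributes an error at most $CH^{2/3}(\log H)^{1/3}$ to the sum, except with probability $(\log H/H)^4$. Add these bounds over $n^{2/3}\le H\le n$. The earlier blocks contribute at most $Cn^{2/3}$. ∎

**4. Convex sets, arbitrary $\mathscr I$.** The following theorem extends Theorems 3 and 4 of [6] to all information matrices.

THEOREM 2. *A closed convex set $S$ is approachable if and only if for every $q\in Q$ there is a probability measure $\mu$ on $P$ such that*
$$R(\bar\mu,q)\subseteq S\quad\text{and}\quad R^*(\mu,q)\subseteq S.\tag{8}$$
*The same condition is necessary and sufficient for uniform approachability in mean. When it holds, one strategy gives, for all $h$ and $n\ge2$,*
$$\Pr\{\delta_n>C(\log n/n)^{1/3}\}\le Cn^{-2}.\tag{9}$$

*Proof.* If the condition holds, let the guide answer each $q_m$ with a measure satisfying (8). Then $n^{-1}\sum W(\mu_m,q_m)\subseteq S$, and the Corollary gives (9). This implies both kinds of approachability, the first by the Borel–Cantelli lemma.

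Conversely, either kind of approachability provides, for each $\varepsilon>0$, a strategy $f$ with $\limsup E\delta_n\le\varepsilon$ against every $h$. By Fatou's lemma the same holds against random sequences of columns. Fix $q$. Let $\mu_n$ be the average of the laws of $p_1,\dots,p_n$ when II always uses $q$, and let $\mu$ be a weak limit point of $(\mu_n)$.

If II always uses some $q'\sim q$, the law of the signals is unchanged, and $E\bar Y_n=g(\bar\mu_n,q')$. By convexity $d(g(\bar\mu,q'),S)\le\varepsilon$. So $R(\bar\mu,q)$ lies within $\varepsilon$ of $S$.

Now let $q\in Q_M$ and let $u$ be a unit vector. Before play begins, II draws successively signals $a_n$ from $e(p_n,q)$, where $p_n$ is what $f$ prescribes after $a_1,\dots,a_{n-1}$. These signals lie in $A$. He chooses $j_n\in D_{a_n}$ to maximize $(u,g(p_n,j_n))$. When this sequence of columns is played, the referee announces exactly the signals drawn, and I uses exactly the $p_n$ computed. Therefore
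$$R^*(\mu_n,q)[u]=E(u,\bar Y_n)\le S[u]+E\delta_n.$$
So $R^*(\mu,q)$ also lies within $\varepsilon$ of $S$. Let $\varepsilon\to0$ and take a limit point of the measures $\mu$ to obtain (8). ∎

For regular $\mathscr I$, (1) reduces (8) to Perchet's condition. The exponent $1/3$ in (9) cannot be increased in general: the lower bound $n^{-1/3}$ for average regret in [4] applies even to a player who remembers his rows.

The measure in (8) cannot always be taken to be a unit mass. Let $r=2$ and $s=3$. Let columns 1 and 2 dictate signals 1 and 2, and let column 3 give the signal $i$ in row $i$. Then $q'\sim q$ only if $q'=q$, and every column is imitable. Let the $g(i,j)$ be the coordinate vectors of 6-space, so that a payoff is a joint distribution $(x_{ij})$. Let $\mu^0$ give mass $1/2$ to each pure row, and let $S$ be the convex hull of the sets
$$W(\mu^0,q)\quad(q_3\ge1/2),\qquad W(\text{row }1,q)\quad(q_3\le1/2).$$
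Then $S$ is closed and satisfies (8). Against column 3, (8) forces $\bar\mu=p^0$. A point of $S$ with equal row sums and no mass in column 3 is a mixture of points of the sets $R^*(\mu^0,q)$ with $q_3\ge1/2$. On these sets $x_{11}+x_{22}=(1+q_3)/2\ge3/4$. The single point of $R^*(p^0,\text{column }3)$ has $x_{11}+x_{22}=1/2$, so it is not in $S$.

Let $T(q)=\{g(p,q):p\in P\}$. Theorem 4 of [6] states that when rank $\mathscr I=rs$, a closed convex set is approachable exactly when it meets every $T(q)$. The hypothesis can now be replaced by a necessary and sufficient one.

THEOREM 3. *The following are equivalent.*

(a) *For every $r\times s$ payoff matrix $G$, in any dimension, the approachable closed convex sets are exactly those which meet every $T(q)$.*

(b) *$\mathscr I$ is regular, and $q'\sim q$ only if $q'=q$.*

*Proof.* Under (b), $W(p,q)=\{g(p,q)\}$, and Theorem 2 gives (a).

Suppose that (b) fails. If there are distinct $q\sim q'$, subtract their common part and normalize, so that their supports are disjoint. Otherwise let $q$ be a column in $M$ for which $e(i,q)$ depends on $i$; this column is not in $D$. In either case let $J$ be the support of $q$. For every $G$, the set $W(\text{row }1,q)$ contains a point $g(1,q')$ with $q'$ vanishing on $J$.

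Put $\varphi(i,j)=1$ if $i=1$ and $j\in J$, or if $i\ne1$ and $j\notin J$. Put $\varphi(i,j)=0$ otherwise. Let
$$g(i,j)=r^{-1/2}\big(\varphi(1,j)-\varphi(i,j),\dots,\varphi(r,j)-\varphi(i,j)\big),$$
and let $S$ be the part of $C_G$ in the nonpositive orthant. For any $\tilde q\in Q$, the point $g(p,\tilde q)$ lies in $S$ exactly when $p$ maximizes $\varphi(\cdot,\tilde q)$. So $S$ meets every $T(\tilde q)$. Row 1 is the only best reply to $q$, so (8) forces $\mu$ to be the unit mass at row 1. But row 1 is not a best reply to $q'$. Thus (8) fails, and $S$ is not approachable. ∎

Rank $rs$ requires at least $rs$ signals, whereas (b) holds for a generic matrix as soon as $r(t-1)\ge s-1$. The three-column matrix above is irregular although $q'\sim q$ only if $q'=q$. For it, the set just constructed satisfies Perchet's condition and is not approachable.

**5. Closed sets.** Without convexity it matters that II can pass from imitation to genuine play at a time unknown to I. Two sets are needed to record this.

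A *position* is a pair $(L,X)$, where $X$ is a nonempty compact subset of $C_G$ and $L$ is a compact convex subset of $X$. The set $L$ may be empty, and is required to be empty if $D$ is. The *successor* of $(L,X)$ under $q\in Q$, $\lambda\in[0,1]$ and $\mu$ is
$$L'=(1-\lambda)L+\lambda R^*(\mu,q),\qquad X'=L'\cup\big((1-\lambda)X+\lambda R(\bar\mu,q)\big).\tag{10}$$
A sum with an empty term is empty. A family of positions is *stable in $S$* if every member has $X\subseteq S$ and if, for every member and every $q$ and $\lambda$, some $\mu$ gives a successor in the family.

LEMMA 3. *Let $\Pi$ be either* (i) *the set of positions with $L$ empty, or* (ii) *when $D\ne\emptyset$, the set of positions with $L$ nonempty. Suppose that no family stable in $S$ meets $\Pi$. Then there are $\varepsilon,c,c'>0$ with the following property. For every $f$ and all large $n_0$, player II can draw in advance a stage $n_*\in(n_0,c'n_0]$ and columns for the stages $n_0+1,\dots,n_*$ so that*
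$$\Pr\{\delta_{n_*}\ge\varepsilon/2\}\ge c.$$
*In case* (i) *the first $n_0$ columns may be arbitrary. In case* (ii) *they are all to equal one column of $D$.*

*Proof.* A *move* is a triple $\xi=(q,\lambda,\kappa)$ with $\kappa\in\{0,1\}$, where $\kappa=1$ is allowed only for $q\in Q_M$. Its successors are given by (10), with $R^*$ replaced by the empty set when $\kappa=0$. The moves form a compact space. So do the positions, in the Hausdorff metric with the empty set isolated. The successor is continuous in the position, the move and $\mu$. Define continuous functions
$$V_0(L,X)=\max_{x\in X}d(x,S),\qquad V_{m+1}(L,X)=\max_\xi\min_\mu V_m(L',X').$$
A suitable move with $\lambda=0$ leaves the position unchanged, so $V_m\le V_{m+1}$.

At a common zero of the $V_m$, and for a given move, the sets $\{\mu:V_m(L',X')=0\}$ are nonempty, compact and decreasing. Hence the common zeros form a family stable in $S$. This family misses the compact set $\Pi$, so $V_m\ge3\varepsilon$ on $\Pi$ for some $m$ and some $\varepsilon>0$. By uniform continuity there is a finite set $\Xi$ of moves with $0<\lambda<1$ such that the functions $\tilde V_l$, defined by the same recursion with $\xi\in\Xi$, satisfy $\tilde V_m\ge2\varepsilon$ on $\Pi$.

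Player II draws $\xi_l=(q_l,\lambda_l,\kappa_l)$, $1\le l\le m$, independently and uniformly from $\Xi$. Block $l$ consists of the stages $n_{l-1}<n\le n_l$, where $n_l=\lceil n_{l-1}/(1-\lambda_l)\rceil$. Put $n_*=n_m$. Call $\theta\in\{0,\dots,m\}$ *admissible* if $\theta=0$, or if case (ii) holds and $\kappa_1=\dots=\kappa_\theta=1$. He draws an admissible $\theta$ uniformly. For each block he then draws an *instruction* uniformly from a finite list, as follows.

* For $l>\theta$, an instruction is a point $q_l'$ of a fixed $\varepsilon$-net of $\{q':q'\sim q_l\}$. He draws the columns of the block independently from $q'_l$.
* For $l\le\theta$, fix a finite partition of $P$ into cells of diameter at most $\varepsilon/4$. An instruction assigns to each cell and each $k\in A$ a point of a fixed $\varepsilon/2$-net of the distributions on $D_k$. At stage $n$ he draws $a_n$ from $e(p_n,q_l)$, and then draws $j_n$ from the distribution assigned to $a_n$ and the cell of $p_n$.

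In the second case all earlier signals are dictated, so he can compute $p_n$ and make all these draws in advance.

Let $\mu_l$ be the empirical distribution of the $p_n$ in block $l$. Start from $X_0=\{\bar Y_{n_0}\}$, with $L_0$ empty in case (i) and $L_0=X_0$ in case (ii). Let $(L_l,X_l)$ be the successor of $(L_{l-1},X_{l-1})$ under $\xi_l$ and $\mu_l$. By (10), $X_m$ is the union, over the admissible $\theta$, of the sets
$$\Lambda_0\bar Y_{n_0}+\sum_{1\le l\le\theta}\Lambda_lR^*(\mu_l,q_l)+\sum_{l>\theta}\Lambda_lR(\bar\mu_l,q_l),\tag{11}$$
where $\Lambda_l=\lambda_l\prod_{l'>l}(1-\lambda_{l'})$ and $\lambda_0=1$.

Let $x_l$ be the average over block $l$ of the expectations of $Y_n$, given the past, the moves, $\theta$ and the instructions. For fixed $p_n$, any point of the $l$th set in (11) is within $\varepsilon$ of the value of $x_l$ corresponding to some instruction. For $l>\theta$ this is clear. For $l\le\theta$, such a point is a block average of
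$$\sum_{k\in A}e_k(p_n,q_l)\,g(p_n,y_{n,k}),$$
with $y_{n,k}$ carried by $D_k$. Within each cell replace the $y_{n,k}$ by their mean with weights $e_k(p_n,q_l)$. This moves the point by at most $\varepsilon/2$, and rounding to the net moves it by at most $\varepsilon/2$ more.

Whatever $\theta$ and the instructions may be, each signal in block $l$ has conditional law $e(p_n,q_l)$. This has two consequences. First, $\xi_l$ is independent of the earlier moves and positions. So with probability at least $|\Xi|^{-m}$ each $\xi_l$ attains the maximum defining $\tilde V_{m-l+1}(L_{l-1},X_{l-1})$. In that event $X_m$ contains a point at distance at least $2\varepsilon$ from $S$. Second, given the moves, $\theta$ and the instructions are independent of $\bar Y_{n_0}$ and the signals. They range over a finite set of bounded size. So, with conditional probability bounded below, they are such that
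$$x=\Lambda_0\bar Y_{n_0}+\sum_{l\ge1}\Lambda_lx_l$$
is within $\varepsilon$ of that point. Thus $\Pr\{d(x,S)\ge\varepsilon\}\ge2c$, for a constant $c>0$ independent of $f$ and $n_0$.

Finally, $\bar Y_{n_*}-x$ is an average of bounded martingale differences plus $O(1/n_0)$. Its expected length is $O(n_0^{-1/2})$, uniformly in $f$ and the earlier columns. The lemma follows. ∎

THEOREM 4. *Let $\mathscr I$ be arbitrary. A closed set $S$ is uniformly approachable in mean if and only if there is a nonempty family stable in $S$ which, when $D\neq\emptyset$, contains a position with $L$ nonempty.*

*Proof.* Suppose there is no such family. Apply Lemma 3, in case (ii) if $D\ne\emptyset$ and in case (i) otherwise, and condition on the draws of II. For every $f$ and all large $n_0$ this gives a sequence of columns and a stage $n>n_0$ with $E\delta_n\ge c\varepsilon/2$. So $S$ is not uniformly approachable in mean.

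Conversely, start from a member $(L_0,X_0)$ of the family, with $L_0$ nonempty if $D$ is nonempty. Let the guide answer $q_n$ with a measure whose successor $(L_n,X_n)$, for $\lambda=1/n$, lies in the family. Apply Theorem 1. By induction from (10), $\sum_1^nZ_m=nL_n$ for $n<\theta$, and $\sum_1^nZ_m\subseteq nX_n$ for all $n$. Since $X_n\subseteq S$,
$$E\delta_n\le C\gamma n'/n+2\gamma^{12}$$
for every $h$. For fixed $\gamma$ the ratio $n'/n$ tends to 1, and $\gamma$ may be taken as small as we please. ∎

For regular matrices the set $L$ can be dropped, and the two notions of approachability agree.

THEOREM 5. *Let $\mathscr I$ be regular and $S$ closed. The following are equivalent.*

(a) *$S$ is approachable.*

(b) *$S$ is uniformly approachable in mean.*

(c) *There is a nonempty family $\mathscr K$ of nonempty compact subsets of $S$ such that for all $K\in\mathscr K$, $q\in Q$ and $\lambda\in[0,1]$, some $p\in P$ gives $(1-\lambda)K+\lambda R(p,q)\in\mathscr K$.*

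(d) *Some strategy satisfies* (9) *for all $h$ and $n\ge2$.*

*Proof.* Assume (c). Starting from any $K_0\in\mathscr K$, let the guide answer $q_n$ with a unit mass $\mu_n$ such that
$$K_n=(1-1/n)K_{n-1}+n^{-1}R(\bar\mu_n,q_n)\in\mathscr K.$$
By (1), $n^{-1}\sum_1^nW(\mu_m,q_m)=K_n\subseteq S$. The Corollary gives (d), and (d) implies (a) and (b).

Suppose (c) fails. Then no family stable in $S$ contains a position with $L$ empty, for the sets $X$ of such positions would satisfy (c). So case (i) of Lemma 3 applies, and (b) fails as in Theorem 4. To disprove (a), fix $f$. Let II use the plan of the lemma repeatedly, with independent draws, from starting stages so far apart that the plans do not overlap. He fills the gaps arbitrarily. Then $\Pr\{\sup_{m\ge n}\delta_m\ge\varepsilon/2\}\ge c$ for every $n$. Hence against some fixed sequence of columns $\delta_n$ fails to tend to zero with positive probability. ∎

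If all $q$ are equivalent, $R(p,q)$ does not depend on $q$. Taking $\lambda=1$ shows that (c) then says simply that $S$ contains one of these sets, which is Theorem 1 of [6]. More generally, for regular $\mathscr I$ the class of approachable sets depends on $\mathscr I$ only through the relation $\sim$. Under condition (b) of Theorem 3 it is the same as with complete information.
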